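# Characterizing the Memory-Rate Tradeoff of Coded Caching with One Linear Phase: The $K=3$ Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case, zero-error memory-rate trade-off of coded caching with three users and any number $N\ge3$ of files, over all schemes whose placement *or* delivery is linear. The other phase may be arbitrary. For $N=4$, we prove the bounds $8M+5R\ge15$ and $24M+19R\ge51$ for this class, and construct a binary linear scheme at their intersection $(M,R)=(15/16,3/2)$. For $N=5$, the Maddah-Ali–Niesen scheme is optimal in the class. For $N=3$, the trade-off that Cao and Xu obtained with both phases linear remains exact when only one is.

## I. Introduction

In the caching problem of Maddah-Ali and Niesen [1], exact trade-offs under coded placement are known for few parameters. With three users, the problem is solved for $N=2$ files [3] and for $N\ge6$ files [4]. For $N=3$, Cao and Xu [2] found the exact trade-off among schemes in which the caches and the delivery messages are all linear. To our knowledge, the cases $N=4$ and $N=5$ have remained open at small cache sizes, even for such schemes.

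We extend the theorem of [2] in two directions: we treat every library size, and we require linearity of only one of the two phases. The converse rests on two information inequalities that hold for every $N\ge3$. Like the converse of [2], they use the common information method of [7], [8], but they have short proofs that need no computer. For the achievability, we construct a code for four files. It uses the pairwise sums of Gómez-Vilardebó [6] and the subfile shared by all caches from [2]. Its new features are a linear dependence among the cached sums, which saves memory, and the use of the fourth file as a mask when the other three are requested, which saves rate.

We do not determine the trade-off for $N\in\{3,4,5\}$ when both phases are nonlinear.

## II. System Model and Existing Results

### A. System Model

A server holds independent files $W_1,\dots,W_N$, each uniform on $\mathbb F_q^F$, and broadcasts to $K=3$ users. An *$(M,R)$ scheme* consists of:

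1. caches $Z_1,Z_2,Z_3$, each a function of the files with at most $q^{MF}$ values;
2. for each demand $D=(d_1,d_2,d_3)\in[N]^3$, a message $X^D$, which is a function of the files with at most $q^{RF}$ values;
3. decoders that recover $W_{d_k}$ from $(Z_k,X^D)$ without error, for all $k$ and $D$.

**Definition 1.** The placement is *linear* if every $Z_k$ is an $\mathbb F_q$-linear function of the files. The delivery is *linear* if every $X^D$ is. A scheme is *linear* if both phases are linear, and *one-phase linear* if at least one of them is.

**Definition 2.** The trade-off $R^*(M)$ is the least $R$ such that $(M,R)$ lies in the closure of the set of pairs attained by schemes, over all $q$ and $F$. Restricting to one-phase linear schemes gives $R^*_{1L}(M)$, and restricting to linear schemes gives $R^*_L(M)$.

Thus $R^*\le R^*_{1L}\le R^*_L$. All the schemes we use are binary, so our result also holds if $q$ is fixed to $2$.

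### B. Existing Results

For $N\ge3$, the binary linear scheme of [1] attains
$$(0,3),\quad (N/3,1),\quad (2N/3,1/3),\quad (N,0). \tag{1}$$
By Yu, Maddah-Ali and Avestimehr [4, Theorems 2 and 4], every scheme satisfies
$$R\ge 1-\frac MN,\qquad R\ge\frac53-\frac{2M}{N}, \tag{2}$$
and
$$R\ge3-\frac{6M}{N}\quad(N\ge6),\qquad R\ge 3-\frac{5M}{N-1}\quad(N=4,5). \tag{3}$$
Hence memory sharing among the points (1) is optimal if $N\ge6$ or $M\ge N/3$. For $N=4,5$, these results leave a gap on $0<M<N/3$.

For $N=3$, every scheme satisfies [3]
$$3M+R\ge3,\qquad 6M+3R\ge8. \tag{4}$$
Binary linear schemes attain $(1/3,2)$ [5], $(1/2,5/3)$ [6], [2] and $(3/5,3/2)$ [2]. Cao and Xu [2] determined $R_L^*$ by proving $10M+6R\ge15$ and $5M+4R\ge9$ for linear schemes.

The case $N=3$ has been studied further since then. Friedman and Tootooni [9] developed linear-algebraic tools for it. Tuninetti [10] found the optimal trade-off for possibly nonlinear *row-wise* placements, in which the three caches depend on disjoint thirds of the files. In [11], she shows that a scheme meeting $6M+3R=8$ at $M=3/5$ cannot have a linear placement. The linear-placement part of our result for $N=3$ therefore overlaps, at least in part, with [11].

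## III. Main Result

**Theorem 1.** Let $K=3$, $N\ge3$ and $0\le M\le N$. Then $R^*_{1L}(M)=R^*_L(M)$, and the common value is as follows.

*(a) For $N=3$,*
$$\max\left\{3-3M,\ \frac{8-6M}3,\ \frac{15-10M}6,\ \frac{9-5M}4,\ \frac{5-2M}3,\ \frac{3-M}3\right\}.$$

*(b) For $N=4$,*
$$\max\left\{\frac{15-8M}{5},\ \frac{51-24M}{19},\ \frac{10-3M}{6},\ \frac{4-M}{4}\right\}.$$

*(c) For $N\ge5$,*
$$\max\left\{3-\frac{6M}N,\ \frac53-\frac{2M}N,\ 1-\frac MN\right\}.$$

The corner points are listed in Table I.

**Table I. Corner points of the trade-off in Theorem 1.**

| $N$ | Corner points $(M,R)$ |
|---|---|
| $3$ | $(0,3),\ (\frac13,2),\ (\frac12,\frac53),\ (\frac35,\frac32),\ (1,1),\ (2,\frac13),\ (3,0)$ |
| $4$ | $(0,3),\ (\frac{15}{16},\frac32),\ (\frac43,1),\ (\frac83,\frac13),\ (4,0)$ |
| $\ge5$ | $(0,3),\ (\frac N3,1),\ (\frac{2N}3,\frac13),\ (N,0)$ |

Memory sharing between binary linear schemes preserves linearity. Given Section II-B, two things therefore remain to be proved. Section IV shows that every one-phase linear scheme satisfies
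$$10M+6R\ge15,\qquad 5M+4R\ge9\qquad(N=3), \tag{5}$$
$$8M+5R\ge15,\qquad 24M+19R\ge51\qquad(N=4), \tag{6}$$
$$6M+5R\ge15\qquad(N=5). \tag{7}$$
Section V gives a binary linear scheme attaining $(15/16,3/2)$ for $N=4$.

**Remark 1.** For $N=4$, the new scheme and memory sharing improve strictly on (1) throughout $0<M<4/3$. At $M=15/16$, the rate falls from $51/32$ to $48/32$, while the unrestricted lower bound (3) is $46/32$.

## IV. Converse

### A. Preliminaries

Entropies are divided by $F\log q$, so each file has entropy $1$. Juxtaposition denotes a tuple. We write
$$A=W_1,\quad B=W_2,\quad C=W_3,\quad X=X^{123},\quad X'=X^{213}.$$

*Common information* [7], [8]. Let $U$ and $V$ be linear functions of the files. Let $Q$ be the linear function given by a basis of the intersection of their row spaces. Then $Q$ is a function of $U$ and also a function of $V$. The dimension formula gives $H(Q)=I(U;V)$, and hence $I(U;V|Q)=0$. We call $Q$ the common information of $U$ and $V$.

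*Averaging* [3], [4]. Given permutations $\pi$ of the users and $\sigma$ of the files, replace $Z_k$ by $Z_{\pi(k)}$ and $W_n$ by $W_{\sigma(n)}$. Replace $X^{(d_1,d_2,d_3)}$ by the message sent when each user $\pi(k)$ requests file $\sigma(d_k)$. The result is an $(M,R)$ scheme with the same linearity properties.

We write $\bar H$ and $\bar I$ for averages over all these relabelings. Such averages are invariant under relabeling, and an inequality valid for each relabeled scheme is valid for the averages. Auxiliary variables will always be eliminated before we average.

For $0\le j\le N$, define
$$z_j=\bar H(Z_1|W_1\cdots W_j),\quad g_j=\bar H(Z_1Z_2|W_1\cdots W_j),\quad t_j=\bar H(Z_1Z_2Z_3|W_1\cdots W_j).$$
Also define
$$p=\bar H(Z_1X),\qquad r=\bar H(Z_1Z_2X),\qquad \delta=\bar I(Z_1;Z_3X|C).$$
Since $Z_3X$ determines $C$, we have $\delta=z_1+(p-1)-(r-1)$. Thus
$$r=p+z_1-\delta,\qquad \delta\ge0,\qquad p\le M+R,\qquad z_1\le z_0\le M. \tag{8}$$

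The next lemma collects the Shannon-type facts we need. It follows the method of [4] and is proved in Appendix A.

**Lemma 2.** Every scheme with $N\ge3$ satisfies
$$f_{j+1}\ge\frac{N-j-1}{N-j}\,f_j\qquad(f\in\{z,g,t\},\ 0\le j<N), \tag{9}$$
$$r\ge2+g_2, \tag{10}$$
$$r\ge3+\frac{(N-4)g_2+z_2}{N-2}. \tag{11}$$

### B. Two inequalities for one-phase linear schemes

The proof in [2] uses a common information between a file and a cache-message pair, whose existence is guaranteed when both phases are linear. The following weaker property suffices, and either phase provides it.

**Lemma 3.** In a one-phase linear scheme, let $Y$ be the message for a demand in which User 1 requests the file $U$, and let $V$ be another file. There is a function $Q$ of $V$ such that
$$I(V;Z_1|UQ)+H(Q|Y)\le I(V;Z_1|Y). \tag{12}$$

*Proof.* Suppose the placement is linear. Let $Q$ be the common information of $V$ and $UZ_1$. Then
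$$I(V;Z_1|UQ)\le I(V;UZ_1|Q)=0.$$
The pair $YZ_1$ determines $U$, and hence $Q$. So $H(Q|Y)=I(Q;Z_1|Y)\le I(V;Z_1|Y)$, which gives (12).

Suppose the delivery is linear. Let $Q$ be the common information of $V$ and $UY$; this is the variable $K_2$ of [2]. Then $I(V;Y|UQ)=0$ and $Q$ is a function of $UY$, so
$$I(V;Z_1|UQ)\le I(V;YZ_1|UQ)=I(V;Z_1|UY).$$
Moreover, $H(Q|Y)=I(Q;U|Y)\le I(V;U|Y)$. The two upper bounds add up to $I(V;UZ_1|Y)$. This equals $I(V;Z_1|Y)$, because $YZ_1$ determines $U$. ∎

**Proposition 4.** Every one-phase linear scheme with $N\ge3$ satisfies
$$3z_1-3z_2+z_3-z_0\le2\delta, \tag{13}$$
$$4z_1-z_0-z_2\le4\delta+2g_2-g_3. \tag{14}$$

*Proof.* Lemma 3, applied to $X$ and to $X'$, gives a function $Q$ of $B$ and a function $P$ of $A$ with
$$I(B;Z_1|AQ)+H(Q|X)\le I(B;Z_1|X), \tag{15}$$
$$I(A;Z_1|BP)+H(P|X')\le I(A;Z_1|X'). \tag{16}$$
The right sides have the same average, which we call $\lambda$. We have
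$$I(B;Z_1|X)\le I(Z_1;BX)\le I(Z_1;B)+I(Z_1;Z_2X|B).$$
The last term has average $\delta$, so
$$\lambda\le z_0-z_1+\delta. \tag{17}$$

*Proof of (13).* Independence of the files gives $I(Q;C|A)=0$ and $I(B;A|CQ)=0$. Therefore
$$
\begin{aligned}
I(B;Z_1|AC)&=I(Q;Z_1|AC)+I(B;Z_1|ACQ)\\
&\ge I(Q;Z_1|A)+I(B;Z_1|CQ)\\
&=I(B;Z_1|A)-I(B;Z_1|AQ)+I(B;Z_1|C)-I(Q;Z_1|C).
\end{aligned}
$$
Now $I(Q;Z_1|C)\le I(Z_1;Z_3X|C)+H(Q|X)$. Using (15), we obtain
$$I(B;Z_1|A)+I(B;Z_1|C)\le I(B;Z_1|AC)+I(B;Z_1|X)+I(Z_1;Z_3X|C).$$
The average of this inequality is $2(z_1-z_2)\le z_2-z_3+\lambda+\delta$. With (17), it gives (13).

*Proof of (14).* Independence gives $I(PQ;C)=0$ and $I(A;B|PQ)=0$. Therefore
$$
\begin{aligned}
I(AB;Z_1)&=I(PQ;Z_1)+I(A;Z_1|PQ)+I(B;Z_1|AQ)\\
&\le I(Z_1;Z_3PQ|C)+I(A;Z_1|BP)+I(B;Z_1|AQ).
\end{aligned}\tag{18}
$$
For the first term on the right, we use the identity
$$
\begin{aligned}
I(Z_1;Z_3PQ|C)={}&I(Z_1;Z_3P|C)+I(Z_1;Z_3Q|C)-I(Z_1;Z_3|C)\\
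&+I(P;Q|CZ_1Z_3)-I(P;Q|CZ_3).
\end{aligned}
$$
We drop its last term and bound three others as follows:
$$
\begin{aligned}
I(Z_1;Z_3P|C)&\le I(Z_1;Z_3X'|C)+H(P|X'),\\
I(Z_1;Z_3Q|C)&\le I(Z_1;Z_3X|C)+H(Q|X),\\
I(P;Q|CZ_1Z_3)&\le I(A;B|CZ_1Z_3).
\end{aligned}
$$
Substituting in (18) and applying (15) and (16) eliminates $P$ and $Q$:
$$
\begin{aligned}
I(AB;Z_1)+I(Z_1;Z_3|C)\le{}& I(Z_1;Z_3X|C)+I(Z_1;Z_3X'|C)\\
&+I(B;Z_1|X)+I(A;Z_1|X')+I(A;B|CZ_1Z_3).
\end{aligned}
$$
User 3 requests $C$ under both $X$ and $X'$, so each of the first two terms on the right has average $\delta$. The last term has average
$$2(2+g_2)-(1+g_1)-(3+g_3)=2g_2-g_1-g_3.$$
Hence
$$(z_0-z_2)+(2z_1-g_1)\le2\delta+2\lambda+2g_2-g_1-g_3.$$
With (17), this gives (14). ∎

### C. Proof of the lower bounds

Throughout, we substitute $r=p+z_1-\delta$. The final step for each bound uses the inequalities in (8).

**Three files.** Here $z_3=g_3=0$. Adding (10) and (11) gives
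$$2p\ge5-2z_1+z_2+2\delta. \tag{19}$$
Inequality (13) reads
$$z_0\ge3z_1-3z_2-2\delta. \tag{20}$$
Substituting $g_2\le r-2$ in (14) gives
$$2p+z_0\ge4+2z_1-z_2-2\delta. \tag{21}$$
The combinations $3\times(19)+(20)$ and $(19)+(21)$ are
$$6p+z_0+3z_1\ge15+4\delta,\qquad 4p+z_0\ge9.$$
These imply (5).

**Four files.** Inequality (11) gives
$$2p\ge6-2z_1+z_2+2\delta. \tag{22}$$
By (9), $z_3\ge z_2/2$, so (13) gives
$$2z_0\ge6z_1-5z_2-4\delta. \tag{23}$$
By (9) and (10), $2g_2-g_3\le\frac32g_2\le\frac32(r-2)$, so (14) gives
$$3p+2z_0\ge6+5z_1-2z_2-5\delta. \tag{24}$$
The combinations $5\times(22)+(23)$ and $13\times(22)+(23)+4\times(24)$ are
$$10p+2z_0+4z_1\ge30+6\delta,\qquad 38p+10z_0\ge102+2\delta.$$
Thus $16M+10R\ge30$ and $48M+38R\ge102$, which is (6).

**Five files.** By (9), $2g_2-g_3\le\frac43g_2$, so (14) gives
$$\frac{g_2}{3}\ge z_1-\frac{z_0+z_2}{4}-\delta.$$
Inequality (11) is $r\ge3+(g_2+z_2)/3$, and two applications of (9) give $z_2\ge\frac35z_0$. Therefore
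$$p\ge3-\frac{z_0}4+\frac{z_2}{12}\ge3-\frac{z_0}5.$$
So $15\le5p+z_0\le6M+5R$, which is (7). This completes the converse. ∎

**Remark 2.** Linearity was used only through (12), and only for demands with three distinct files. Each term of (12) is additive over independent parts of the files. Hence (5)–(7) also hold for memory sharing between one-phase linear schemes, even if the components use different fields or are linear in different phases.

## V. Achievability

### A. Preliminaries

Let $N=4$, $q=2$ and $F=16$. We construct caches of $15$ bits and messages of at most $24$ bits. In this section the files are numbered $0,1,2,3$, and file indices are taken modulo $4$. The $i$-th bit of a vector $y$ is $y[i]$.

Split $W_n$ into one bit $S_n$ and three blocks $T_n^1,T_n^2,T_n^3$ of five bits each. The superscript names a user. If $T_n^k=(b_1,\dots,b_5)$, put
$$u_n^k=(b_1,b_2,b_3),\qquad 
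v_n^k=\begin{cases}(b_4,\ S_n+b_1,\ b_5),&n\text{ even},\\ (b_4,\ b_5,\ S_n+b_1),&n\text{ odd}.\end{cases}$$
The pairs $(u_n^k,v_n^k)$ and $(S_n,T_n^k)$ determine each other. Set $c(n)=2$ for even $n$ and $c(n)=3$ for odd $n$. Then
$$S_n=u_n^k[1]+v_n^k[c(n)]\qquad(k=1,2,3). \tag{25}$$

For $m\ne n$, define a three-bit function $x^k_{n,m}$ of the file $W_n$ by
$$x_{n,n+1}^k=u_n^k,\qquad x_{n,n+2}^k=u_n^k+v_n^k,\qquad x_{n,n+3}^k=v_n^k.$$
For fixed $n$ and $k$, these three vectors sum to zero, and any two of them determine $(S_n,T_n^k)$.

### B. Design of the caches

User $k$ stores the $15$ bits
$$Z_k=\big(u_0^k+v_1^k,\ \ u_1^k+v_2^k,\ \ u_2^k+v_3^k,\ \ u_3^k+v_0^k,\ \ u_0^k+v_0^k+u_2^k+v_2^k\big).$$
The sum of these five vectors is $u_1^k+v_1^k+u_3^k+v_3^k$. The cache therefore determines all six pairwise sums
$$x_{n,m}^k+x_{m,n}^k\qquad(n\ne m). \tag{26}$$

For each file index $d$, define three linear forms on $\mathbb F_2^3$:
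$$\ell_{d,d+1}(y)=y[1],\qquad \ell_{d,d+2}(y)=y[1]+y[c(d)],\qquad \ell_{d,d+3}(y)=y[c(d+1)].$$
They are linearly independent, since $\{c(d),c(d+1)\}=\{2,3\}$.

**Lemma 5.** Fix a user $k$ and a file index $d$.

1. If $n\ne d$ and $m\notin\{n,d\}$, then $S_n+\ell_{d,n}(x^k_{n,m})$ is a function of $x^k_{n,d}$.
2. The triple $(Z_k,S_d,T_d^k)$ determines $S_n+\ell_{d,n}(x^k_{a,b})$ for every $n\ne d$ and all distinct $a,b$ different from $d$.
3. The tuple $(Z_k,T_d^k,S_0,S_1,S_2,S_3)$ determines $T_n^k$ for every $n$.

*Proof.* We omit the superscript $k$.

1) The two choices of $x_{n,m}$ differ by $x_{n,d}$, so it suffices to check one. By (25), we have the following.

| $n$ | $x_{n,d}$ | Choice of $x_{n,m}$ | $S_n+\ell_{d,n}(x_{n,m})$ |
|---|---|---|---|
| $d+1$ | $v_n$ | $u_n$ | $v_n[c(n)]$ |
| $d+2$ | $u_n+v_n$ | $u_n$ | $(u_n+v_n)[c(n)]$ |
| $d+3$ | $u_n$ | $v_n$ | $u_n[1]$ |

2) The pair $(S_d,T_d)$ gives every $x_{d,a}$, and (26) then gives every $x_{a,d}$. Whenever $\{a,b,b'\}$ is the set of indices other than $d$, both
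$$x_{a,b}+x_{a,b'}=x_{a,d}\qquad\text{and}\qquad x_{a,b}+x_{b,a}$$
are thus known. These relations join the six vectors $x_{a,b}$ with $a,b\ne d$ in a single cycle, so the sum of any two of them is known. The claim follows from part 1 and the linearity of $\ell_{d,n}$.

3) Since every $S_n$ is given, part 2 yields three independent linear forms of each $x_{a,b}$ with $a,b\neq d$, and hence $x_{a,b}$ itself. For each $a\ne d$, the two vectors so obtained determine $T_a$. ∎

### C. Design of the delivery messages

**Three distinct requests.** Let $e$ be the index of the unrequested file. The message has two parts.

The first part consists of the six vectors
$$x^k_{d_j,d_k}\qquad(j\ne k), \tag{27}$$
which take $18$ bits.

The second part has two bits for each unordered pair of users $\{j,k\}$. With $i$ denoting the third user, they are
$$\ell_{d_k,n}\big(x^k_{d_j,e}\big)+\ell_{d_j,n}\big(x^j_{d_k,e}\big)+S_n,\qquad n\in\{d_i,e\}. \tag{28}$$
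This expression is symmetric in $j$ and $k$. The whole message has $24$ bits. Appendix B writes it out for one demand.

User $j$ decodes in three steps.

1. For both $k\ne j$, it reads $x^j_{d_k,d_j}$ from (27) and obtains $x^j_{d_j,d_k}$ from (26). These two vectors give $S_{d_j}$ and $T^j_{d_j}$.
2. Fix $k\ne j$. By part 2 of Lemma 5, the user knows $\ell_{d_j,n}(x^j_{d_k,e})+S_n$ for $n\in\{d_i,e\}$. Cancelling this from (28) gives $\ell_{d_k,n}(x^k_{d_j,e})$ for these two values of $n$.
3. The user reads $x^k_{d_j,d_k}$ from (27). Since it knows $S_{d_j}$, part 1 of Lemma 5 gives $\ell_{d_k,d_j}(x^k_{d_j,e})$. It now has three independent forms of $x^k_{d_j,e}$ and recovers that vector. Together with $x^k_{d_j,d_k}$, this gives $T^k_{d_j}$.

Steps 2 and 3 apply to both $k\ne j$, so User $j$ recovers all of $W_{d_j}$.

**Two distinct requests.** Suppose User $i$ requests $W_a$, and Users $j$ and $k$ request $W_b$, with $a\ne b$. The server sends the four shared bits, followed by a delivery in the manner of [5]:
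$$S_0,\ S_1,\ S_2,\ S_3,\qquad T_b^i,\qquad T_a^j,\qquad T_a^k,\qquad T_b^j+T_b^k.$$
This is $4+20=24$ bits.

By part 3 of Lemma 5, User $i$ obtains $T_a^i$ from $T_b^i$. It reads the rest of $W_a$ directly. In the same way, User $j$ obtains $T_b^j$ from $T_a^j$. It then finds $T_b^k$ from the last block, and reads $S_b$ and $T_b^i$ directly. User $k$ proceeds symmetrically.

**One distinct request.** The server sends the requested file, which has $16$ bits.

All caches and messages are linear over $\mathbb F_2$. The scheme attains $(15/16,3/2)$, and Theorem 1 is proved. ∎

## Appendix

### A. Proof of Lemma 2

Let $U$ be the tuple of caches that defines $f$. Since the files are independent,
$$f_j-f_{j+1}=\bar I(W_{j+1};U|W_1\cdots W_j)=\bar I(W_{j+1};UW_1\cdots W_j).$$
By invariance under relabeling, this equals $\bar I(W_N;UW_1\cdots W_j)$, which is nondecreasing in $j$. As $f_N=0$, the number $f_j$ is a sum of $N-j$ such differences, each at least $f_j-f_{j+1}$. This proves (9).

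Since $Z_1Z_2X$ determines $A$ and $B$,
$$r=2+g_2+\bar H(X|ABZ_1Z_2),$$
which proves (10).

Since $Z_3X$ determines $C$,
$$
\begin{aligned}
\bar H(X|ABZ_1Z_2)&\ge\bar H(X|ABZ_1Z_2Z_3)\\
&\ge\bar H(C|ABZ_1Z_2Z_3)\\
&=1-(t_2-t_3)\ \ge\ 1-\frac{t_2}{N-2},
\end{aligned}
$$
where the last step is (9). Finally, $\bar I(Z_2;Z_3|ABZ_1)\ge0$ gives $t_2\le2g_2-z_2$. Thus
$$r\ge3+g_2-\frac{2g_2-z_2}{N-2},$$
which is (11). ∎

### B. An explicit message at the point $(15/16,3/2)$

Take $(d_1,d_2,d_3)=(0,1,2)$, so that $e=3$, and write $w_n^k=u_n^k+v_n^k$. The first part (27) is
$$v_1^1,\quad w_2^1,\quad u_0^2,\quad v_2^2,\quad w_0^3,\quad u_1^3.$$
The second part (28) is given in Table II.

**Table II. The six bits (28) for the demand $(0,1,2)$.**

| Users | $n=d_i$ | $n=e$ |
|---|---|---|
| $\{1,2\}$ | $v_0^2[1]+w_1^1[1]+w_1^1[2]+S_2$ | $v_0^2[1]+v_0^2[3]+w_1^1[3]+S_3$ |
| $\{1,3\}$ | $v_0^3[3]+u_2^1[1]+S_1$ | $v_0^3[1]+u_2^1[3]+S_3$ |
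| $\{2,3\}$ | $w_1^3[1]+w_1^3[2]+u_2^2[2]+S_0$ | $w_1^3[1]+u_2^2[1]+u_2^2[3]+S_3$ |
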